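# Deterring the Mistakes of a Well-Informed Manager with a Bounded Bonus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-neutral manager knows the distribution $F$ of his firm's output, and a center asks him for the solution of $F(x)=r$. Output lies in $[0,1]$ and has density at most $K>1$. The bonus must also lie in $[0,1]$. We seek the largest $\gamma$ such that announcing $x$ always costs the manager at least $\gamma(F(x)-r)^2$. The piecewise linear bonus gives $\gamma=1/(2(K-1)\max\{r,1-r\})$. We prove that no questionnaire with finitely many real answers does better, provided the truthful answers are continuous in the density or are identifiable. With unrestricted messages, the best $\gamma$ is asymptotic to $\varphi(r)/\ln K$ as $K\to\infty$, for an explicit $\varphi$. If only errors of at least $\delta$ must be deterred, and $K$ is large and fixed, the number of continuous answers needed to come close to this value is of order between $\log(1/\delta)$ and $\log^5(1/\delta)$.

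## Introduction

A center wants to know the level $x^*$ below which a firm's output will fall with probability $r$. Only the manager knows the distribution $F$ of output. Weitzman [20] showed that a piecewise linear bonus leads him to announce $x^*$. Thomson [19] found every bonus with this property; see [4, 7] for later treatments.

In Section II.4 of his paper, Thomson constructs bounded schemes, and warns that confining the bonus to a narrow range makes mistakes cheap for the manager. In Section II.1 he considers putting several questions at once. Taken together, these remarks raise a problem that his characterization leaves open. With the range of the bonus fixed, can further questions make a mistake about $x^*$ more expensive?

We measure a mistake by $|F(x)-r|$, the error in the probability that the center attaches to the announced level. The *responsiveness* of a scheme is the largest $\gamma$ for which every mistake costs at least $\gamma(F(x)-r)^2$. Output and bonus lie in $[0,1]$, and the density is at most $K$.

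The linear bonus is weak when the density near $x^*$ is high. One would therefore expect to gain by asking the manager how concentrated output is, and adjusting the stakes to his reply. Schemes in which the stakes on a quantile depend on a second answer do exist [5]. Our results are as follows.

**(a)** For every $K>1$, the linear bonus is exactly optimal among all questionnaires with finitely many real answers that are continuous or identifiable. Its responsiveness is $1/(2(K-1)\max\{r,1-r\})$. The competing bonuses need be neither smooth nor additive.

**(b)** With arbitrary messages, the best responsiveness is $(\varphi(r)+o(1))/\ln K$ as $K\to\infty$, where
$$\varphi(r)=\frac{1}{1-2r}\ln\frac{1-r}{r},\qquad \varphi(1/2)=2 .$$

**(c)** Suppose that best answers must still be exact, but the guarantee is required only for mistakes of at least $\delta$. For fixed $K$, beating the linear bonus by a fixed factor takes $\Omega(\log(1/\delta))$ continuous or identifiable answers. The asymptotic value in (b) is reached with $O(K\log^5(K/\delta))$ continuous answers.

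The guarantee for the linear bonus is known. Up to normalization it is Lemma 3.1 of Jung, Noarov, Ramalingam and Roth [11], and related inequalities are in [18]. Its weakness at high densities has prompted reweighting by an estimated density [21]. Osband [15], Li, Hartline, Shan and Wu [13], and Chen and Yu [2] optimize the incentives of schemes for means and probabilities.

The number of answers needed to elicit a statistic is studied in [6, 12], from which the two kinds of regularity condition come. For the mode, no finite number of identifiable answers suffices [3]. For a quantile one answer suffices, and here the need for infinitely many arises only from the strength of the incentive. To our knowledge, (a), the optimality in (b), and (c) are new.

Part I proves (a) and the lower bound in (c). Part II proves the rest, and extends (a) and (b) to a manager who must pay to learn $F$.

## I. A bound for finite questionnaires

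Fix $r\in(0,1)$ and $K>1$, and write
$$\rho=\max\{r,1-r\},\qquad \gamma_0=\frac1{2\rho(K-1)} .$$
Let $D$ be the set of probability densities $f:[0,1]\to[0,K]$. Distribution functions are denoted by the corresponding capital letters. Let $D^\circ$ be the set of step densities, with finitely many steps, whose heights lie in $(0,K)$.

The manager chooses a message $m$ from a set $\mathcal M$. The center reads from it a level $x(m)\in[0,1]$. When output is $y$, it pays $H(m,y)\in[0,1]$, where $H(m,\cdot)$ is measurable. Put
$$p(m,f)=\int_0^1H(m,y)f(y)\,dy,\qquad V(f)=\sup_m p(m,f),\qquad L(m,f)=V(f)-p(m,f).$$
A *best answer* to $f$ is a message with $L(m,f)=0$. These data form a *scheme* if every $f\in D$ has a best answer, and every best answer satisfies $F(x(m))=r$.

A scheme is *$(\gamma,\delta)$-responsive* if
$$L(m,f)\ge\gamma\,\big(F(x(m))-r\big)^2 \tag{1}$$
for all $m\in\mathcal M$ and $f\in D$ with $|F(x(m))-r|\ge\delta$. When $\delta=0$ we call it *$\gamma$-responsive*.

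A scheme is a *questionnaire with $k$ answers*, $k\ge1$, if $\mathcal M\subset\mathbb R^k$ and there is a selection $\Gamma:D^\circ\to\mathcal M$ of best answers satisfying at least one of the following conditions.

**(C)** *Continuity.* For each fixed partition of $[0,1]$ into finitely many intervals, $\Gamma(f)$ is continuous in the heights of $f$ on these intervals.

**(I)** *Identifiability.* For each $f\in D^\circ$ there is an integrable $W:[0,1]\to\mathbb R^k$ such that $\Gamma(g)=\Gamma(f)$ whenever $g\in D^\circ$ and $\int Wg=\int Wf$.

Any finite list of quantiles, moments, expectiles and expected shortfalls satisfies (C). Every property that is identifiable in the sense of [6] satisfies (I).

**Step 1.** *There is a $\gamma_0$-responsive questionnaire with one answer.*

*Proof:* For $f\in D$, all solutions of $F(x)=r$ lie in $X=[r/K,\,1-(1-r)/K]$, an interval of length $1-1/K$. Take $\mathcal M=X$, let $\bar y$ be the point of $X$ nearest to $y$, and set
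$$H(x,y)=1-\frac{r(\bar y-x)_++(1-r)(x-\bar y)_+}{\rho(1-1/K)}\in[0,1]. \tag{2}$$
The expectation of the numerator has derivative $F(x)-r$ in the interior of $X$. So the best answers are the solutions $x^*$ of $F(x)=r$, and both (C) and (I) hold. Since $F$ is nondecreasing and $K$-Lipschitz,
$$\int_{x^*}^x(F(t)-r)\,dt\ge\frac{(F(x)-r)^2}{2K}.$$
Dividing by $\rho(1-1/K)$ gives (1) with $\gamma=\gamma_0$. ∎

For the converse, fix $\gamma>\gamma_0$. Choose $\eta\in(0,1)$ and $\varepsilon_0>0$ small, and an integer $n$ large, so that $\kappa=(1-\eta)K$ and $b=2^{-n}\kappa$ satisfy
$$b+\kappa\varepsilon_0<\min\{r,1-r\},\qquad 2\rho\gamma(1-\eta)^5(\kappa-1-\kappa\varepsilon_0)>1+2b. \tag{3}$$
This is possible because $2\rho\gamma(K-1)>1$. The choice depends only on $r$, $K$ and $\gamma$.

Put $a=r/\kappa$ and $a'=1-(1-r)/\kappa$. Then $a'-a=1-1/\kappa>\varepsilon_0$. Let $u$ and $u'$ be the uniform probability densities on $[0,a]$ and $[a',1]$. For $x\in[a,a']$ define
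$$f_x=\big(r-b(x-a)\big)u+b\,1_{(a,a')}+\big(1-r-b(a'-x)\big)u' .$$
Its heights lie in $(0,\kappa]$, so $f_x\in D^\circ$. Its $r$-quantile is $x$.

Given a scheme, let $m_x$ be a best answer to $f_x$, so that $x(m_x)=x$. Define
$$v(x)=V(f_x),\qquad s(x)=b\,[\,p(m_x,u')-p(m_x,u)\,].$$
Since $f_x$ is affine in $x$, the function $v$ is convex and Lipschitz. The affine function $x'\mapsto p(m_x,f_{x'})$ supports $v$ at $x$ and has slope $s(x)$.

The range of the bonus limits the total increase of $s$. We shall see that a finite questionnaire must use up this increase as fast as if the density were nearly $K$ on all of $(a,a')$.

**Step 2.** *For all $x,x'\in[a,a']$,*
$$s(x')-s(x)\le b(1+2b)/\rho. \tag{4}$$

*Proof:* Let $h=ru+(1-r)u'\in D$. The density $f_x$ is obtained from $h$ by moving mass at most $b$, so $|p(m,f_x)-p(m,h)|\le b$ for every $m$. Hence
$$V(h)-2b\le p(m_x,h)\le V(h).$$
By the definition of $h$,
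$$\frac{s(x)}b=\frac{p(m_x,u')-p(m_x,h)}{r}=\frac{p(m_x,h)-p(m_x,u)}{1-r}.$$
As $x$ varies, each numerator stays in an interval of length $1+2b$. Using the expression with the larger denominator gives (4). ∎

**Step 3.** *Consider a questionnaire with $k$ answers. Let $f,g_1,\dots,g_N$ be step functions, with $N>k$, such that $f[\sigma]=f+\sum_i\sigma_ig_i\in D^\circ$ for every $\sigma\in[-1,1]^N$. Then some such $\sigma$ has at least $(N-k)/2$ coordinates equal to $1$ and satisfies*
$$L(m,f)\ge\tfrac12L(m,f[\sigma])\qquad\text{for all }m\in\mathcal M. \tag{5}$$

*Proof:* We first find $\sigma$ with at least $N-k$ coordinates in $\{-1,1\}$ and with $\Gamma(f[\sigma])=\Gamma(f[-\sigma])$.

a) Suppose (I) holds, with $W$ associated to $f$. The $k$ equations $\sum_i\sigma_i\int Wg_i=0$ cut a nonempty polytope out of the cube. A vertex $\sigma$ of this polytope has at most $k$ coordinates in $(-1,1)$, and $\Gamma(f[\pm\sigma])=\Gamma(f)$.

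b) Suppose (C) holds. We use the parametrization of sign patterns familiar from the Hobby–Rice theorem [9, 16]. Given $\xi\in\mathbb R^{k+1}$ with $\sum_j|\xi_j|=1$, cut $[0,N]$ into consecutive intervals of lengths $N|\xi_j|$. Let $\tau_\xi$ equal the sign of $\xi_j$ on the $j$-th interval, and put
$$\sigma_i(\xi)=\int_{i-1}^i\tau_\xi .$$
The map $\xi\mapsto\sigma(\xi)$ is continuous and odd. There are only $k$ cuts, so at most $k$ of its coordinates lie in $(-1,1)$. The map $\xi\mapsto\Gamma(f[\sigma(\xi)])$ is continuous from a $k$-sphere to $\mathbb R^k$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\xi,-\xi$.

In either case, after replacing $\sigma$ by $-\sigma$ if necessary, at least $(N-k)/2$ coordinates equal $1$. The densities $f[\sigma]$ and $f[-\sigma]$ have a common best answer, which is then a best answer to their midpoint $f$. Thus
$$V(f)=\tfrac12V(f[\sigma])+\tfrac12V(f[-\sigma]).$$
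Since $p(m,\cdot)$ is linear, the same identity holds for $L(m,\cdot)$. Dropping the nonnegative term $L(m,f[-\sigma])$ gives (5). ∎

Now set
$$N=2^n(k+1),\qquad \varepsilon_i=\eta^{2i}\varepsilon_0,\qquad \delta_k=(1-\eta)^2\kappa\,\varepsilon_N,\qquad A=(1-\eta)^4\gamma\kappa b .$$

**Step 4.** *Suppose a questionnaire with $k$ answers is $(\gamma,\delta_k)$-responsive. For every $x\in[a,a'-\varepsilon_0]$ there is $\varepsilon\in\{\varepsilon_0,\dots,\varepsilon_{N-1}\}$ such that*
$$L(m_{x+t},f_x)\ge At^2\qquad\text{for all }t\in[\eta\varepsilon,\varepsilon]. \tag{6}$$

*Proof:* Let $I_i=(x+\varepsilon_{i+1},\,x+\varepsilon_i]$ for $0\le i<N$. We construct densities $f^0,\dots,f^n$ and index sets $S_0\supset\dots\supset S_n$ such that:

(i) $f^j$ is a step density that equals $f_x$ on $[0,x]$ and on $(x+\varepsilon_0,a')$, has heights in $[\eta b,\kappa]$ on $(x,x+\varepsilon_0)$, and is constant on $(a',1]$;

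(ii) $f^j=\eta b+2^j(1-\eta)b$ on $I_i$ for each $i\in S_j$;

(iii) $|S_j|+k\ge2^{n-j}(k+1)$;

(iv) $L(m,f_x)\ge2^{-j}L(m,f^j)$ for every $m$.

Any density satisfying (i) belongs to $D^\circ$. Indeed, its mass on $(x,a')$ lies in $(0,b+\kappa\varepsilon_0]$. By (3), its mass on $(a',1]$ then lies in $(0,1-r)$, so its height there lies in $(0,\kappa)$.

Start with $f^0=f_x$ and $S_0=\{0,\dots,N-1\}$. Given $f^j$ with $j<n$, let
$$g_i=2^j(1-\eta)b\,\big(1_{I_i}-|I_i|u'\big),\qquad i\in S_j .$$
For $\sigma\in[-1,1]^{S_j}$, the function $f^j+\sum_i\sigma_ig_i$ has integral $1$. Its height on $I_i$, for $i\in S_j$, is
$$\eta b+(1+\sigma_i)2^j(1-\eta)b\in[\eta b,\kappa].$$
The mass computation above shows that it is a density in $D^\circ$ satisfying (i). Also $|S_j|>k$ by (iii), so Step 3 applies.

Take $f^{j+1}=f^j+\sum_i\sigma_ig_i$ for the resulting $\sigma$, and let $S_{j+1}=\{i\in S_j:\sigma_i=1\}$. Then (i) and (ii) hold. Property (iii) follows from $|S_{j+1}|+k\ge(|S_j|+k)/2$, and (iv) follows from (5).

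By (iii), $S_n$ contains some index $i$. Put $\varepsilon=\varepsilon_i$. We have $F^n(x)=r$, and $f^n\ge(1-\eta)\kappa$ on $I_i$. For $t\in[\eta\varepsilon,\varepsilon]$, therefore,
$$F^n(x+t)-r\ge(1-\eta)\kappa(t-\eta^2\varepsilon)\ge(1-\eta)^2\kappa t\ge\delta_k. \tag{7}$$
The message $m_{x+t}$ announces $x+t$. By (iv), (1) and (7),
$$L(m_{x+t},f_x)\ge2^{-n}\gamma(1-\eta)^4\kappa^2t^2=At^2 .\qquad∎$$

**Step 5.** *No questionnaire with $k$ answers is $(\gamma,\delta_k)$-responsive.*

*Proof:* Suppose one is. Take $x$ and $\varepsilon$ as in Step 4, and put $q(t)=(v(x+t)-v(x))/t$. The supporting line at $x+t$ gives
$$L(m_{x+t},f_x)=t\,[\,s(x+t)-q(t)\,].$$
The function $q$ is Lipschitz on $[\eta\varepsilon,\varepsilon]$, and $v'=s$ almost everywhere. So (6) yields
$$q'(t)=L(m_{x+t},f_x)/t^2\ge A\quad\text{a.e. on }[\eta\varepsilon,\varepsilon].$$
At $t=\varepsilon$, (6) yields $s(x+\varepsilon)-q(\varepsilon)\ge A\varepsilon$. By convexity, $q(\eta\varepsilon)\ge s(x)$. Adding these estimates,
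$$s(x+\varepsilon)-s(x)\ge A\varepsilon+A(1-\eta)\varepsilon\ge2(1-\eta)A\varepsilon .$$

Start from $x=a$, and pass from $x$ to the corresponding $x+\varepsilon$ as long as $x\le a'-\varepsilon_0$. Each move has length at least $\varepsilon_{N-1}$, so we reach some $x'\in(a'-\varepsilon_0,a']$. Summing over the moves,
$$s(x')-s(a)\ge2(1-\eta)A(a'-a-\varepsilon_0)=2\gamma b(1-\eta)^5(\kappa-1-\kappa\varepsilon_0).$$
By (3), this exceeds $b(1+2b)/\rho$, contrary to (4). ∎

Since $\ln(1/\delta_k)$ is an affine function of $k$, Steps 1 and 5 give the main result.

**Proposition 1.** *Let $r\in(0,1)$ and $K>1$. For every $k\ge1$, the largest $\gamma$ for which there is a $\gamma$-responsive questionnaire with $k$ answers, satisfying (C) or (I), is*
$$\gamma_0=\frac1{2(K-1)\max\{r,1-r\}} .$$
*It is attained by the linear bonus (2). Moreover, for every $\gamma>\gamma_0$ there is $C=C(r,K,\gamma)$ such that any such questionnaire that is $(\gamma,\delta)$-responsive has $\delta>e^{-Ck}$.*

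**Remark.** Thomson's characterization concerns schemes whose only message is $x$, and the proof above does not use it. Step 3 replaces it for longer questionnaires. The factor $\max\{r,1-r\}$ in Step 2 also appears, for the same reason, in the bounded rules of [13, Theorem 3.1].

## II. What longer questionnaires can achieve

Write $\mathrm{kl}(z,w)=z\ln\frac zw+(1-z)\ln\frac{1-z}{1-w}$. We use the binary case of the refinement of Pinsker's inequality by Ordentlich and Weinberger [14]:
$$\mathrm{kl}(z,w)\ge\varphi(w)(z-w)^2\qquad(0\le z\le1,\ 0<w<1).$$
Equality holds at $z=1-w$. Below, $o(1)$ refers to $K\to\infty$ with $r$ fixed.

### 1) Existence of schemes with responsiveness of order $1/\ln K$.

We use a bounded version of Good's logarithmic rule [8]. With $\lambda=1/\ln K$, put
$$S(g,y)=\ln(g(y)+\lambda)+\lambda\int_0^1\ln(g+\lambda),\qquad g\in D .$$
The values of $S$ lie in an interval of length
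$$R=(1+\lambda)\ln(1+K/\lambda)=(1+o(1))\ln K .$$

The expectation of $S(g,\cdot)$ under $f$ is $\int(f+\lambda)\ln(g+\lambda)$. So the loss from reporting $g$ in place of $f$ is $1+\lambda$ times the relative entropy of $(f+\lambda)/(1+\lambda)$ with respect to $(g+\lambda)/(1+\lambda)$.

Relative entropy does not increase when we record only whether $y\le x$. If $0<G(x)<1$, it follows that
$$\int\big(S(f,y)-S(g,y)\big)f(y)\,dy\ \ge\ \frac{\varphi(w)}{1+\lambda}\big(F(x)-G(x)\big)^2,\qquad w=\frac{G(x)+\lambda x}{1+\lambda}. \tag{8}$$

Take as messages the pairs $(g,x)$ with $g\in D$ and $G(x)=r$. Pay $S(g,y)$, translated and divided by $R$ so as to lie in $[0,1]$. Here $|w-r|\le\lambda$, and $\varphi$ is continuous. By (8), this is a scheme with responsiveness at least $(\varphi(r)-o(1))/\ln K$.

### 2) A bound for arbitrary schemes.

We reveal the density to the manager a little at a time, by the noisy bisection of Horstein [10] and Burnashev and Zigangirov [1]. We then compare the growth of $V$ with that of $\mathrm{Ent}(f)=\int f\ln f$. The use of martingales to limit uniform convexity goes back to Pisier [17].

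Consider a $\gamma$-responsive scheme with $\gamma>0$. Let $P$ be a nonconstant random variable with two values in $(0,1)$ and mean $r$. Put
$$\nu=E(P-r)^2,\qquad \iota=E\,\mathrm{kl}(P,r).$$

a) Let $f$ be a step density that is positive on an interval and zero elsewhere, and let $x$ be its $r$-quantile. Define $f'$ by multiplying $f$ by $P/r$ to the left of $x$, and by $(1-P)/(1-r)$ to the right. Then $Ef'=f$ and $F'(x)=P$.

Suppose $f$ and both values of $f'$ belong to $D$, and let $m$ be a best answer to $f$. Since $\mathrm{Ent}(f')=\int f'\ln f+\mathrm{kl}(P,r)$, we have
$$EV(f')-V(f)=EL(m,f')\ge\gamma\nu,\qquad E\,\mathrm{Ent}(f')-\mathrm{Ent}(f)=\iota. \tag{9}$$

b) Start from the uniform density $u_I$ on an interval $I$, and repeat this operation $n$ times with independent copies of $P$. The result is a mixture of uniform densities on at most $n+1$ disjoint intervals. Draw one of them, $I'$, according to its weight.

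This last draw does not lower the expectation of $V$, which is convex. It raises the expectation of $\mathrm{Ent}$ by the entropy of the weights, which is at most $\ln(n+1)$.

The procedure has finitely many outcomes, and is the same for all $I$ up to an affine change of variable. So every density that occurs is at most $B/|I|$, where $B$ depends only on $n$ and the law of $P$. If $B/|I|\le K$, then (9) gives
$$EV(u_{I'})\ge V(u_I)+n\gamma\nu,\qquad E\,\mathrm{Ent}(u_{I'})\le\mathrm{Ent}(u_I)+n\iota+\ln(n+1).$$

c) Put
$$\mu=\frac{n\gamma\nu}{n\iota+\ln(n+1)+1},\qquad \Phi(I)=V(u_I)-\mu\ln\frac1{|I|}.$$
Since $\mathrm{Ent}(u_I)=\ln(1/|I|)$, whenever $B/|I|\le K$ there is an interval $I'$ with $\Phi(I')\ge\Phi(I)+\mu$. But $\Phi([0,1])\ge0$ and $\Phi\le1$. Starting from $[0,1]$, we must therefore reach an interval with $B/|I|>K$ and $\Phi(I)\ge0$. This implies $\mu\ln(K/B)\le1$, that is,
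$$\gamma\ln\frac KB\le\frac\iota\nu+\frac{\ln(n+1)+1}{n\nu}.$$

d) It remains to choose $P$. If $r=1/2$, take $P=1/2\pm\pi$ with equal probabilities. Otherwise let $P=1-r$ with probability $\pi$, and $P=r-\pi(1-2r)/(1-\pi)$ with probability $1-\pi$. In the latter case the second value contributes only $O(\pi^2)$ to $\iota$ and $\nu$. In both cases $\iota/\nu\to\varphi(r)$ as $\pi\to0$.

Letting $K\to\infty$, then $n\to\infty$, then $\pi\to0$, we obtain a bound that matches the construction in 1).

**Proposition 2.** *Fix $r\in(0,1)$. Let $\gamma^*(K)$ be the supremum of the $\gamma$ for which there is a $\gamma$-responsive scheme, with any set of messages. Then $\gamma^*(K)\ln K\to\varphi(r)$ as $K\to\infty$.*

### 3) Case where small mistakes are tolerated.

The scheme in 1) asks for the whole density. When only mistakes of at least $\delta$ matter, it is enough to ask for a coarse histogram and for finer detail near the quantile. The difficulty is to keep the manager from supplying detail elsewhere. We make him pay for each item of detail by giving up part of a bet, whose value grows with the distance in probability from the quantile.

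Let $K\ge2^8$ and $0<\delta<1$. Set
$$J=\lceil\log_2(K^2/\delta)\rceil,\quad j_0=\lceil\log_2(KJ^2)\rceil,\quad c=J^2,\quad \omega=\frac1{KJ^3},\quad\theta=\frac\delta{J^3}.$$
Both $K$ and $J^2$ are at most $2^{J/2}$, so $j_0\le J$. All $o(1)$ terms below are uniform in $\delta$.

a) *The bets.* Let $I=[I^-,I^+]$ range over the dyadic intervals of lengths $2^{-j}$, $j_0\le j<J$. Let $\psi_I$ equal $1/2$ on the open left half of $I$, $-1/2$ on the open right half, and $0$ elsewhere. Define
$$d_I(f)=\int\psi_If,\qquad z_I(f)=\max\{0,\,F(I^-)-r,\,r-F(I^+)\}=\min_{t\in I}|F(t)-r|,$$
$$\chi_I(x,y)=\begin{cases}1_{\{y\le I^-\}}-r&\text{if }x<I^-,\\ 0&\text{if }x\in I,\\ r-1_{\{y\le I^+\}}&\text{if }x>I^+.\end{cases}$$
The expectation of $\chi_I(x,\cdot)$ under $f$ is at most $z_I(f)$, with equality if $F(x)=r$. For $|\alpha|\le cK|I|$, put
$$T_I(x,\alpha,y)=\alpha\psi_I(y)-\frac{\alpha^2}{4c}-\theta|\alpha|+\omega\big(cK|I|-|\alpha|\big)\chi_I(x,y).$$
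Its expectation is at most
$$\alpha d_I(f)-\frac{\alpha^2}{4c}-\big(\theta+\omega z_I(f)\big)|\alpha|+\omega cK|I|z_I(f),$$
again with equality if $F(x)=r$. This expression is maximized at
$$\alpha_I(f)=2c\,\operatorname{sign}(d_I(f))\,\big(|d_I(f)|-\theta-\omega z_I(f)\big)_+ .$$
The maximizer is admissible, since $|\alpha_I(f)|\le2c|d_I(f)|\le c\int_If\le cK|I|$.

The expression is a concave function of $\alpha$ minus $\alpha^2/(4c)$. Compared with the truthful choice, any pair $(x,\alpha)$ therefore loses at least
$$\big(\alpha-\alpha_I(f)\big)^2/(4c) \tag{10}$$
on the bet $T_I$.

b) *The scheme.* Let $\bar g$ be the histogram obtained by averaging $g$ on the dyadic intervals of length $2^{-j_0}$. The messages are the triples
$$\big(x,\ \bar g,\ (\alpha_I(g))_I\big),\qquad g\in D,\quad G(x)=r .$$
Before normalization, the bonus is the sum of the linear bonus (2), of $S(\bar g,y)$, and of all the $T_I(x,\alpha_I(g),y)$.

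The expectation of $S(\bar g,\cdot)$ is the same under $f$ as under $\bar f$. Hence a truthful message maximizes the expectation of every summand at once, and the total loss is a sum of nonnegative losses. The linear summand ensures that every best answer has $F(x)=r$.

For any message and any $y$, the four terms of the bets satisfy
$$\sum_I|\alpha_I\psi_I(y)|\le cK2^{-j_0}\le1,\qquad \sum_I\frac{\alpha_I^2}{4c}\le\sum_{j\ge j_0}\frac{cK2^{-j}}4\le1,$$
$$\theta\sum_I|\alpha_I|\le\theta cJ\le1,\qquad \omega\sum_IcK|I|\le\omega cKJ=1 .$$
So the bonus lies in an interval of length $R+9=(1+o(1))\ln K$. We translate it and divide by $R+9$.

c) *Responsiveness.* Suppose the true density is $f$, and the manager sends the message built from $(g,x)$, with $e=|F(x)-r|\ge\delta$. At each level $j_0\le j<J$, select one interval $I$ containing $x$. Sums below are over the selected intervals.

For these intervals $z_I(g)=0$ and $z_I(f)\le e$. Writing $\Delta_I=|\alpha_I(f)-\alpha_I(g)|/(2c)$, we get
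$$|d_I(f)-d_I(g)|\le\Delta_I+2\theta+\omega e .$$

Let $F_j$ be the linear interpolant of $F$ on the grid of mesh $2^{-j}$. Then $|F-F_j|\le K2^{-j}$. Moreover, $F_{j+1}(x)-F_j(x)$ equals $d_I(f)$ times a number in $[0,1]$ that depends only on $x$ and $I$. The same holds for $G$. With $e_0=|F_{j_0}(x)-G_{j_0}(x)|$, it follows that
$$e\le e_0+\sum\Delta_I+J(2\theta+\omega e)+2K2^{-J}.$$
The last two terms total at most $(3/J^2+2/K)e$. Thus $e_0+\sum\Delta_I\ge(1-o(1))e$.

Since $|G_{j_0}(x)-r|\le1/J^2$, inequality (8) applied to $\bar f,\bar g$ gives a loss of at least $\varphi'e_0^2$, where $\varphi'=\varphi(r)-o(1)$. By (10), each selected bet adds at least $c\Delta_I^2$. The Cauchy–Schwarz inequality bounds the loss before normalization from below by
$$\varphi'e_0^2+c\sum\Delta_I^2\ \ge\ \frac{(e_0+\sum\Delta_I)^2}{1/\varphi'+J/c}\ \ge\ (\varphi(r)-o(1))\,e^2 .$$

d) *The number of answers.* Let $G(x)=r$. If $\alpha_I(g)\ne0$, then $\int_Ig>\theta+\omega z_I(g)$. For $I$ to the right of $x$, this says that the nondecreasing function $G-r+\theta/\omega$ grows across $I$ by a factor greater than $1+\omega$.

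On $[x,1]$ that function stays between $\theta/\omega$ and $1+\theta/\omega$. Each level therefore has at most
$$\frac{\ln(1+\omega/\theta)}{\ln(1+\omega)}\le2KJ^4$$
such intervals. The same count holds on the left, and at most two intervals of each level contain $x$. So at most $Q=\lfloor5KJ^5\rfloor$ of the $\alpha_I(g)$ are nonzero.

Assign distinct real numbers $t_I$ to the intervals. A vector with at most $Q$ nonzero entries is determined by the sums $\sum_I\alpha_It_I^{\,i}$, $0\le i<2Q$, now taken over all intervals. Indeed, the difference of two such vectors has at most $2Q$ nonzero entries, and Vandermonde matrices with distinct nodes are invertible.

The message can thus be given as $x$, the $2^{j_0}$ heights of $\bar g$, and these $2Q$ sums. That makes at most $11KJ^5$ real numbers, each of which satisfies (C).

**Proposition 3.** *Fix $r\in(0,1)$ and $0<\beta<\varphi(r)$. For all sufficiently large $K$, and then for every $\delta\in(0,1)$, there is a $(\beta/\ln K,\delta)$-responsive questionnaire satisfying (C) with at most $11K\lceil\log_2(K^2/\delta)\rceil^5$ answers.*

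### 4) Case of a manager who must pay for his information.

Thomson's concern was that a manager might not trouble to learn $F$. Suppose the manager has a prior with finite support in $D$ and mean $\hat f$. If he does not learn $f$, he sends a best answer $m$ to $\hat f$. The value of learning is $EV(f)-V(\hat f)=EL(m,f)$. In a $\gamma$-responsive scheme,
$$EV(f)-V(\hat f)\ \ge\ \gamma\,E\big(F(x(m))-r\big)^2. \tag{11}$$
So a manager who declines to learn has mean squared error at most the cost of learning divided by $\gamma$.

The center might require only (11), for all such priors and all best answers $m$. This does not change the optimal values in Propositions 1 and 2. For Proposition 2 this is immediate, because (9) is an instance of (11).

For Proposition 1 we must recover (6). Construct $f^n$ and $\varepsilon$ as in Step 4, where the construction made no use of (1). Let $t\in(\eta\varepsilon,\varepsilon)$ be such that $v$ is differentiable at $x+t$, and put $\hat f=f_{x+t}$. For small $\pi>0$, the density $g_\pi=\hat f+\pi(\hat f-f^n)$ lies in $D$. Let $m_\pi$ be a best answer to it.

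Apply (11) to the prior with weights $\pi/(1+\pi)$ on $f^n$ and $1/(1+\pi)$ on $g_\pi$, whose mean is $\hat f$. Since $V(\hat f)\ge p(m_\pi,\hat f)$, we obtain
$$L(m_\pi,f^n)\ge\gamma\,\big(F^n(x+t)-r\big)^2 .$$
By (iv) and (7), $L(m_\pi,f_x)\ge At^2$.

The affine functions $x'\mapsto p(m_\pi,f_{x'})$ lie below $v$, and their values at $x+t$ tend to $v(x+t)$ as $\pi\to0$. They therefore converge to the tangent at $x+t$, and (6) holds at $t$. Finally,
$$L(m_{x+t},f_x)=\int_0^t\big(s(x+t)-s(x+\tau)\big)\,d\tau$$
is nondecreasing in $t$, so (6) holds at $t=\varepsilon$ as well. This is all that Step 5 uses.

### 5) Scope of Proposition 1.

The gap between finite and unrestricted questionnaires appears already for moderate $K$. Take the messages $(g,x)$ of 1) and the quadratic rule $2g(y)-\int g^2$, whose values lie in $[-K,2K-1]$. Its loss is
$$\int(f-g)^2\ge\Big(\int|f-g|\Big)^2\ge4\,(F(x)-r)^2 .$$
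After normalization it is $4/(3K-1)$-responsive. This exceeds $\gamma_0$ for every $r$ as soon as $K>3$.

It follows that some condition such as (C) or (I) is needed. Without one, the whole density could be encoded in a single real number, as is well known [6].

**Remark.** For fixed large $K$ and $\gamma=\beta/\ln K$, Propositions 1 and 3 place the least number of continuous answers between constant multiples of $\log(1/\delta)$ and $\log^5(1/\delta)$ as $\delta\to0$. We have not determined the exponent. Nor do we know whether Proposition 3 holds with (I) in place of (C).
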